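# Sharp Exponents for the Range of Validity of Component-Function Sensitivities in a Long-Horizon Tracking Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cangelosi and Heinkenschloss showed that, under second-order conditions, the solution of an optimal control problem (OCP) depends differentiably on a component function near a reference model, in a norm with three derivatives. This work determines how large that neighborhood can be on horizons up to $T$. We treat a tracking problem with $d\ge2$ states and constant drift $\omega$, in which the tracking error is penalized only at the final time. For perturbations that depend on time and state, the radius has order $T^{-2}$, however many state derivatives are controlled. For periodic perturbations that depend only on the state and are measured in $C^s$, with integer $s\ge3$, the radius is bounded below uniformly in $T$ if and only if $\omega$ is Diophantine with exponent $(s-4)/2$. This requires at least $2d+2$ derivatives, two more than the threshold for persistence of invariant tori. For badly approximable $\omega$ we find the exact order of the radius when $s\ne2d-1$, and its order up to a logarithm when $s=2d-1$. No drift has a better exponent.

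## 1 Introduction

We determine, for a model OCP, how the set of component functions on which the solution is differentiable shrinks as the time horizon grows. Cangelosi and Heinkenschloss [CH25a, Thm. 2.17] obtained such a set from the Implicit Function Theorem, on a fixed time interval and with three derivatives of the component function. They used the resulting sensitivities to estimate the error in a quantity of interest (QoI), and then to refine surrogates [CH25b]. They also suggested applications to model predictive control. These uses presuppose that the true model lies in the neighborhood of the surrogate, but the size of that neighborhood is not quantified. We show that three derivatives do not give a horizon-independent neighborhood in general. For our problem we find exactly how many do.

Horizon-independent sensitivity bounds are known under hypotheses such as uniform coercivity, or stabilizability together with detectability; see [NA20], [GSS20], [SZ21], and also [HS26]. Our problem lies outside that setting, because its coercivity constant decays like $T^{-2}$. This gives a radius of order $T^{-2}$ at once. The question is how much can be gained when the states are angles and the component function does not depend on time, so that model errors average out along the trajectory.

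The closest results on such averaging come from Kolmogorov–Arnold–Moser (KAM) theory. An invariant torus with Diophantine exponent $\tau$ survives perturbations that are small in $C^s$ with $s>2\tau+2$ [Pös82], [Sal04]. For any frequency, it can be destroyed when $s<2d$ [CW13]. See [Wan23] and [Pau26] for recent refinements on the two sides. These theorems concern a prescribed frequency. In an OCP the boundary conditions select the frequency, and a model error moves it. This changes the threshold from $2\tau+2$ to $2\tau+4$. For example, with $s=2d+1$ and a badly approximable drift, the torus persists but the sensitivity neighborhood shrinks to a point.

Several of our tools are classical. Potentials that depend on one nearly resonant angle are used in [CW13], shifts of a frequency onto a resonance in [Bou12], and loss of positivity of the second variation in [MMS89]. Our normal form is a truncated Lagrangian version of Kolmogorov's iteration [Kol54], with analytic smoothing as in [Sal04] and the small divisor estimate of [Rüs75].

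Given $d\ge2$, a drift $\omega\in\mathbb R^d$, an interval $I=(0,t_f)$, and a component function $g=(g_l,g_f)$ with values in $\mathbb R\times\mathbb R^d$, we study

$$
\begin{aligned}
\min_{x,u}\quad&\tfrac12|x(t_f)-\omega t_f|^2+\int_0^{t_f}\tfrac12|u(t)|^2+g_l(x(t))\,dt\\
\text{s.t.}\quad&x'(t)=\omega+u(t)+g_f(x(t)),\qquad x(0)=0 .
\end{aligned}\tag{1.1}
$$

For the reference model $g=0$ the solution is $\bar x(t)=\omega t$, $\bar u=0$. As in the numerical example of [CH25a], the reference trajectory is tracked at zero cost.

Let $s\ge3$ be an integer. We denote by $\rho_s(T)$ the radius of the largest $C^s$ ball of periodic component functions to which this solution extends differentiably, for all $1\le t_f\le T$. Definition 2.3 makes this precise.

In Section 2 we prove that

$$
\inf_{T\ge1}\rho_s(T)>0\quad\Longleftrightarrow\quad\inf_{k\in\mathbb Z^d\setminus\{0\}}|k|^{(s-4)/2}\,|k\cdot\omega|>0 .\tag{1.2}
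$$

We also find the rate of decay. Define

$$
\alpha(s,\tau):=\begin{cases}(2\tau+2-s)/\tau,& s\le2\tau+1,\\ (2\tau+4-s)/(\tau+s-1),&2\tau+1\le s\le2\tau+4,\\ 0,& s\ge2\tau+4 .\end{cases}\tag{1.3}
$$

Then $\rho_s(T)\le CT^{-\alpha(s,d-1)}$ for every $\omega$. For badly approximable $\omega$ this order is attained, up to a factor $\log T$ when $s=2d-1$. For two angles and $s=3,4,5,6$, the exponents are $1,\frac12,\frac15,0$.

The upper bounds perturb only the running cost, and they exclude even a differentiable branch of stationary points. The lower bounds allow perturbations of both cost and dynamics, and they produce unique global minimizers.

In Section 3 we turn to QoIs. In the horizon-uniform case, an estimate based only on pointwise errors along the trajectory can exceed the worst error over a $C^s$ ball by a factor of order $t_f^2$.

**Notation.** We write $|\cdot|$ for Euclidean norms and the induced norms of multilinear maps. The product $a\cdot b$ is bilinear, also for complex vectors. Derivatives in a space variable are denoted by $\partial^i$. *Periodic* means $2\pi$-periodic in each space variable. Positive constants $c,C$ depend only on $d,s,\omega$ and, from Section 2.3 on, the constants $\gamma,\tau$ in Assumption 2.8. We write $a\asymp b$ if $cb\le a\le Cb$.

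## 2 Sensitivity Analysis on Long Horizons

Section 2.1 defines the radius, and Section 2.2 bounds it from above by two explicit constructions. Section 2.3 removes the nonresonant part of a model error by a change of coordinates. Section 2.4 uses these coordinates to prove the lower bounds and collects the results in Theorem 2.14.

### 2.1 Problem Setting

Let $\mathcal G^s$ be the space of functions $g:I\times\mathbb R^d\to\mathbb R^{1+d}$ that are measurable in $t$ and $s$ times continuously differentiable in $x$, with finite norm

$$
\|g\|_{C^s}:=\sum_{i=0}^s\operatorname*{ess\,sup}_{t\in I}\ \sup_{x\in\mathbb R^d}|\partial^ig(t,x)| .
$$

These are the control-independent elements of the space in [CH25a, (2.4)]. We suppress the argument $t$ in (1.1) and below. Let $\mathcal P^s\subset\mathcal G^s$ be the subspace of periodic, time-independent functions.

Eliminating $u$ turns (1.1) into the minimization over $X:=\{x\in(W^{1,2}(I))^d:x(0)=0\}$ of

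$$
J(x;g)=\tfrac12|x(t_f)-\omega t_f|^2+\int_0^{t_f}\tfrac12|x'-\omega|^2+\beta(x)\cdot x'+W(x)\,dt,\tag{2.1}
$$

where $\beta:=-g_f$ and $W:=g_l+\frac12|g_f|^2+\omega\cdot g_f$. If $\|g\|_{C^s}\le1$, then $\|\beta\|_{C^s}+\|W\|_{C^s}\le C\|g\|_{C^s}$.

Critical points of $J(\cdot\,;g)$ correspond one-to-one to solutions

$$
z=(x,u,\lambda)\in\mathcal Z^\infty:=(W^{1,\infty}(I))^d\times(L^\infty(I))^d\times(W^{1,\infty}(I))^d
$$

of the optimality conditions

$$
\begin{aligned}
x'&=\omega+u+g_f(x),& x(0)&=0,\qquad u=-\lambda,\\
\lambda'&=-\nabla g_l(x)-\partial g_f(x)^T\lambda,&\lambda(t_f)&=x(t_f)-\omega t_f .
\end{aligned}\tag{2.2}
$$

The *second variation* at a critical point is the bilinear form $Q=J_{xx}(x;g)$ on $X$. If $g_f=0$, then $x\in X$ is critical exactly when

$$
x''=\nabla g_l(x),\qquad x'(t_f)+x(t_f)=(1+t_f)\,\omega,\tag{2.3}
$$

and in that case

$$
Q(\xi,\xi)=|\xi(t_f)|^2+\int_0^{t_f}|\xi'|^2+\nabla^2g_l(x)\xi\cdot\xi\,dt .\tag{2.4}
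$$

For (1.1), the local sensitivity theorem takes the following form.

**Lemma 2.1.** *Let $x$ be a critical point of $J(\cdot\,;g)$ with positive definite second variation. Near $(x,g)\in X\times\mathcal G^s$, the critical points form the graph of a continuously Fréchet differentiable function of $g$. The corresponding mapping into $\mathcal Z^\infty$ is also continuously Fréchet differentiable.*

*Proof.* Since $s\ge3$, Taylor's formula shows that $(x,g)\mapsto g(x(\cdot))$ and $(x,g)\mapsto\partial g(x(\cdot))$ are $C^1$ from $X\times\mathcal G^s$ to $L^\infty$. Hence $J_x:X\times\mathcal G^s\to X^*$ is $C^1$.

The form $Q(\xi,\xi)$ equals $\int|\xi'|^2dt$ plus a weakly sequentially continuous form. Positive definiteness therefore implies coercivity, and the Implicit Function Theorem applies.

The costate solves a linear terminal value problem whose data depend on $g$ in a $C^1$ manner in $L^\infty$. Thus $\lambda$ is $C^1$ with values in $W^{1,\infty}$. By (2.2), $u$ and $x'$ are $C^1$ with values in $L^\infty$. ∎

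**Remark 2.2.** At $g=0$, problem (1.1) satisfies the second-order condition [CH25a, Assumption 2.15]. We always use the exact second variation. As printed, the formulas [CH25a, (2.14)] omit the term $\sum_i(\partial H/\partial g_i)\nabla^2g_i$ from the Hessian of the Hamiltonian $H$, and the term $\nabla_gl$ from the weight $\overline{\mathbf d}$. Both terms vanish in the numerical example of that paper, but they matter here. Our proofs do not use those formulas.

**Definition 2.3.** For $T\ge1$, let $\rho_s(T)$ be the supremum of all $\rho\in(0,1]$ with the following property. For every $t_f\in[1,T]$ there is a Fréchet differentiable mapping

$$
z:\{g\in\mathcal P^s:\|g\|_{C^s}<\rho\}\to\mathcal Z^\infty
$$

such that $z(0)=(\bar x,0,0)$ and $z(g)$ solves (2.2). Define $\rho_s^{\mathcal G}(T)$ in the same way with $\mathcal G^s$ in place of $\mathcal P^s$.

Both radii are nonincreasing in $T$. Upper bounds for them also apply to the full space of [CH25a], which contains $\mathcal G^s$ isometrically.

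### 2.2 Loss of Fréchet Differentiability

To bound the radius from above, we follow a path of critical points until it degenerates.

**Lemma 2.4.** *Let $t_f\in[1,T]$. Let $[0,1]\ni\sigma\mapsto(x^\sigma,g^\sigma)\in X\times\mathcal P^s$ be a continuous path starting at $(\bar x,0)$, where $x^\sigma$ is critical for $g^\sigma$ with second variation $Q^\sigma$. Suppose that $Q^\sigma$ is positive definite for $\sigma<1$. Suppose also that there are $\xi\in X$ and a smooth periodic function $\ell$ with*

$$
Q^1(\xi,\xi)=0,\qquad\int_0^{t_f}\nabla\ell(x^1)\cdot\xi\,dt\ne0 .
$$

*Then $\rho_s(T)\le\max_\sigma\|g^\sigma\|_{C^s}$. The same holds for $\rho_s^{\mathcal G}$ if only $g^\sigma\in\mathcal G^s$ and $(\ell,0)\in\mathcal G^s$.*

*Proof.* Suppose that a mapping $z$ as in Definition 2.3 exists on a ball containing the path, and let $x(g)$ be its state component. The set of $\sigma\in[0,1)$ with $x(g^\sigma)=x^\sigma$ contains $0$. It is closed by continuity and open by Lemma 2.1. Hence it is all of $[0,1)$, and $x(g^1)=x^1$.

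The form $Q^1$ is positive semidefinite, so $Q^1(\cdot,\xi)=0$. Differentiate the identity $J_x(x(g);g)\xi=0$ at $g^1$ in the direction $(\ell,0)$. This gives

$$
0=Q^1(\delta x,\xi)+\int_0^{t_f}\nabla\ell(x^1)\cdot\xi\,dt=\int_0^{t_f}\nabla\ell(x^1)\cdot\xi\,dt,
$$

a contradiction. ∎

The first construction uses an angle $k\cdot x$ that barely moves during the whole horizon.

**Lemma 2.5.** *If $T\ge1$, $k\in\mathbb Z^d\setminus\{0\}$, and $T|k\cdot\omega|\le1/10$, then*

$$
\rho_s(T)\le C|k|^{s-2}T^{-2}.
$$

*Moreover, $\rho_s^{\mathcal G}(T)\le CT^{-2}$ for every $\omega$ and every $T\ge1$.*

*Proof.* Let $t_f=T$. For $|p|\le1$ and $0\le\Omega\le\pi$, use a fixed cutoff to construct a smooth periodic function $G$ with $G(y)=py-\frac12\Omega^2y^2$ for $|y|\le1$. Set

$$
g_f=0,\qquad g_l(x)=|k|^{-2}T^{-2}G(k\cdot x).
$$

Then $\|g\|_{C^s}\le C|k|^{s-2}T^{-2}$.

Consider curves $x(t)=\omega t+(y(t)-t\,k\cdot\omega)k/|k|^2$ with $y(0)=0$ and $|y|\le1$. They satisfy $k\cdot x=y$, and (2.3) becomes

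$$
T^2y''=p-\Omega^2y,\qquad y'(T)+y(T)=(1+T)\,k\cdot\omega .\tag{2.5}
$$

One solution is

$$
y_\Omega(t)=p_\Omega\frac{1-\cos(\Omega t/T)}{\Omega^2},\qquad p_\Omega=(1+T)\,k\cdot\omega\,\Big(\frac{\sin\Omega}{\Omega T}+\frac{1-\cos\Omega}{\Omega^2}\Big)^{-1},
$$

extended continuously to $\Omega=0$. The expression in parentheses is at least $2/\pi^2$. Hence $|p_\Omega|\le\pi^2/10<1$ and $|y_\Omega|\le1/2$.

Along solutions of (2.5), the second variation is

$$
Q(\xi,\xi)=|\xi(T)|^2+\int_0^T|\xi'|^2-\Omega^2T^{-2}|k|^{-2}(k\cdot\xi)^2\,dt .
$$

Let $\Omega_*\in(\pi/2,\pi)$ be the first positive root of $\Omega\cos\Omega+T\sin\Omega=0$. The form is positive definite for $\Omega<\Omega_*$. At $\Omega_*$ it vanishes on $\xi(t)=k\sin(\Omega_*t/T)$.

The path has two legs. First keep $\Omega=0$ and move $(p,y)$ linearly from $(0,\,t\,k\cdot\omega)$ to $(p_0,y_0)$. This preserves (2.5). Then follow $(p_\Omega,y_\Omega)$ for $0\le\Omega\le\Omega_*$. With $\ell(x)=\sin(k\cdot x)$, at the end of the path we have

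$$
\nabla\ell(x)\cdot\xi=|k|^2\cos(y_{\Omega_*})\sin(\Omega_*t/T)>0\qquad\text{on }(0,T).
$$

Lemma 2.4 gives the first assertion.

Integrality of $k$ was used only for periodicity. Taking instead a real unit vector $k\perp\omega$ proves the second assertion. ∎

The second construction creates a resonance. A slowly varying potential first changes the mean velocity of the solution, and a rapidly varying one then causes the degeneracy.

**Lemma 2.6.** *For all $T\ge1$ and $k\in\mathbb Z^d\setminus\{0\}$,*

$$
\rho_s(T)\le C\Big(\frac{T|k\cdot\omega|}{|k|}+\frac{|k|^{s-2}}{T^2}\Big).\tag{2.6}
$$

*Proof.* If a component of $\omega$ vanishes, apply Lemma 2.5 to the corresponding unit vector. Otherwise, relabel the coordinates so that $|k_1|\ge|k|/\sqrt d$. Since $\rho_s\le1$, we may assume that $T$ is large and $T|k\cdot\omega|/|k|$ is small, in terms of $d$ and $\omega$. Choose $t_f\in[T/2,T]$ with $\omega_1t_f\in\frac\pi2+2\pi\mathbb Z$. Throughout, $g_f=0$.

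*First leg.* Let $w$ move from $\omega_1$ to $w_*:=\omega_1-k\cdot\omega/k_1$. Then $|w-\omega_1|t_f$ is small, so $w\cos(wt_f)+\sin(wt_f)\ge1/2$. Define

$$
a:=\frac{(\omega_1-w)(1+t_f)}{w\cos(wt_f)+\sin(wt_f)},\qquad\phi(\theta):=\theta+a\sin\theta .
$$

We have $|a|\le CT|k\cdot\omega|/|k|$, and we may assume $|a|(1+|w|)\le1/2$. The formula

$$
G(\phi(\theta)):=\tfrac12w^2\big(\phi'(\theta)^2-1\big)
$$

defines a smooth periodic function with $\|G\|_{C^s}\le C|a|$ and $G'(\phi(\theta))=w^2\phi''(\theta)$. For $g_l(x)=G(x_1)$, the curve

$$
x(t)=(\phi(wt),\omega_2t,\dots,\omega_dt)\tag{2.7}
$$

therefore solves the differential equation in (2.3). The choice of $a$ gives the terminal condition.

The function $m(t):=\phi'(wt)$ satisfies $m''=G''(x_1)m$, $\frac12\le m\le\frac32$, and $m+m'\ge\frac12$. Integration by parts in (2.4) gives

$$
Q(\xi,\xi)=\int_0^{t_f}m^2\big((\xi_1/m)'\big)^2dt+\Big(1+\frac{m'(t_f)}{m(t_f)}\Big)\xi_1(t_f)^2+\sum_{i\ge2}\Big(\int_0^{t_f}(\xi_i')^2dt+\xi_i(t_f)^2\Big).
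$$

Thus $Q$ is positive definite on this leg. Denote by $Q_*$ its value at $w=w_*$.

*Second leg.* Fix $w=w_*$. For $p\ge0$ set

$$
Y(x):=k_1\phi^{-1}(x_1)+\sum_{i\ge2}k_ix_i,\qquad g_l(x):=G(x_1)+p\,(\cos Y(x)-1).\tag{2.8}
$$

The function $g_l$ is periodic, and $Y=0$ along (2.7) by the choice of $w_*$. Hence (2.7) remains critical, with second variation

$$
Q_*(\xi,\xi)-p\int_0^{t_f}(\nabla Y\cdot\xi)^2dt,\qquad\nabla Y=(k_1/m,k_2,\dots,k_d).
$$

Let $p_*$ be the minimum of $Q_*(\xi,\xi)\big/\int(\nabla Y\cdot\xi)^2dt$. It is positive and attained, because $X$ embeds compactly in $L^2$. The test function $\xi=(m\sin(\pi t/t_f),0,\dots,0)$ shows that $p_*\le C|k|^{-2}T^{-2}$.

By (2.4), the form $Q_*$ does not couple the components of $\xi$. Replacing each $\xi_i$ by $\pm|\xi_i|$, with the sign of $k_i$, therefore preserves the numerator and does not decrease the denominator. So there is a minimizer $\xi$ for which $\nabla Y\cdot\xi$ is nonnegative and not identically zero.

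Let $p$ increase from $0$ to $p_*$, and apply Lemma 2.4 with this $\xi$ and $\ell=\sin Y$. Along the whole path, $\|g\|_{C^s}\le C(|a|+p_*|k|^s)$. This proves (2.6). ∎

**Theorem 2.7.** *For every $\omega\in\mathbb R^d$ and $T\ge1$,*

$$
\rho_s(T)\le CT^{-\alpha(s,d-1)}.
$$

*Moreover, if $\rho_*:=\inf_T\rho_s(T)>0$, then $|k\cdot\omega|\ge c\,\rho_*^{3/2}|k|^{-(s-4)/2}$ for all $k\in\mathbb Z^d\setminus\{0\}$.*

*Proof.* By Dirichlet's pigeonhole argument, for every $N\ge1$ there is $k\in\mathbb Z^d$ with

$$
0<|k|\le N,\qquad|k\cdot\omega|\le CN^{1-d}.\tag{2.9}
$$

If $s\le2d-1$, let $N$ be a sufficiently large constant times $T^{1/(d-1)}$. Lemma 2.5 then gives $\rho_s(T)\le CT^{-2+(s-2)/(d-1)}$, as required.

If $s\in\{2d,2d+1\}$, let $N=T^{3/(d+s-2)}\le T$ and $T'=T|k|/N\in[1,T]$. Since $s\ge4$, Lemma 2.6 and (2.9) give

$$
\rho_s(T)\le\rho_s(T')\le C\big(TN^{-d}+|k|^{s-4}N^2T^{-2}\big)\le C\big(TN^{-d}+N^{s-2}T^{-2}\big).
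$$

Both terms in the last parentheses equal $T^{-(2d+2-s)/(d+s-2)}$. For $s\ge2d+2$ the bound is trivial.

For the last assertion, let $C\ge1$ be the constant in (2.6). Given $k$, choose $T=(2C|k|^{s-2}/\rho_*)^{1/2}$. Then (2.6) yields $\rho_*/2\le CT|k\cdot\omega|/|k|$, which is the claim. ∎

### 2.3 A Normal Form for the Objective

The lower bounds for $\rho_s$ use the following condition, which is in force throughout this subsection.

**Assumption 2.8.** There are $\gamma>0$ and $\tau\in\mathbb R$ such that $|k\cdot\omega|\ge\gamma|k|^{-\tau}$ for all $k\in\mathbb Z^d\setminus\{0\}$.

By (2.9), necessarily $\tau\ge d-1$. Vectors that admit $\tau=d-1$ are called *badly approximable*; they form a nonempty null set. Almost every vector admits every $\tau>d-1$. See [Sch80].

We will work at a frequency $\nu$ near $\omega$, which may be resonant at high orders. Call $\nu$ *nonresonant up to order $N$* if

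$$
|\nu-\omega|\le1,\qquad|k\cdot\nu|\ge\tfrac\gamma2|k|^{-\tau}\quad\text{for }k\in\mathbb Z^d,\ 0<|k|\le2N .
$$

Write $D=\nu\cdot\nabla$. Let $\Sigma_r=\{\theta\in\mathbb C^d:|\operatorname{Im}\theta|<r\}$. For a periodic holomorphic function $f$, let $\|f\|_r$ be its supremum norm on $\Sigma_r$ and $\langle f\rangle$ its mean over the real torus. All such functions below are real on $\mathbb R^d$.

Fix an even smooth function $\chi:\mathbb R^d\to[0,1]$ that is supported in the unit ball and equals one near the origin. In terms of Fourier coefficients, set

$$
\Pi_Nf:=\sum_{k\in\mathbb Z^d}\chi(k/N)\hat f_ke^{ik\cdot\theta}.
$$

**Lemma 2.9.** *Let $N\ge1$, $0<r'<r$, and let $f$ be periodic.*

1. *If $f\in C^s$, then $\sup_{\mathbb R^d}|\partial^i(f-\Pi_Nf)|\le CN^{i-s}\|f\|_{C^s}$ for $i\le2$, and $\|\Pi_{2N}f-\Pi_Nf\|_{1/N}\le CN^{-s}\|f\|_{C^s}$.*
2. *For each integer $m\ge1$, $\|f-\Pi_Nf\|_{r'}\le C_m(N(r-r'))^{-m}\|f\|_r$.*
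3. *If $\langle f\rangle=0$ and $\nu$ is nonresonant up to order $N$, then $\|D^{-1}\Pi_Nf\|_r\le CN^\tau\|f\|_r$.*

*Proof.* The operator $\Pi_N$ is convolution with a rescaled Schwartz function that has integral one and vanishing higher moments. Taylor's formula gives $\sup|f-\Pi_Nf|\le C_mN^{-m}\sup|\partial^mf|$. This proves the first estimate in 1. Applied on the translates $\mathbb R^d+iy$, together with Cauchy's estimate, it proves 2.

The second estimate in 1 follows from the first and Bernstein's inequality. The latter states that $\|P\|_r\le e^{Mr}\sup_{\mathbb R^d}|P|$ for trigonometric polynomials with frequencies $|k|\le M$.

For 3, the numbers $k\cdot\nu$ with $|k|\le N$ include zero and are $\frac\gamma2(2N)^{-\tau}$-separated. Therefore

$$
\sum_{0<|k|\le N}|k\cdot\nu|^{-2}\le CN^{2\tau}.
$$

Parseval's identity gives $\sum_k|\hat f_k|^2e^{-2k\cdot y}\le\|f\|_r^2$ for $|y|<r$. Now apply the Cauchy–Schwarz inequality. ∎

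We transform integrands of the form

$$
L(\theta,v)=\tfrac12A(\theta)v\cdot v+b(\theta)\cdot v+V(\theta),\qquad v=\theta'-\nu,\tag{2.10}
$$

where the coefficients are periodic and $A$ is symmetric. We say that $L$ has *size $\eta$ on $\Sigma_r$* if

$$
\|b\|_r\le\eta r^{\tau+1},\qquad\|V\|_r\le\eta r^{2\tau+2}.
$$

**Lemma 2.10.** *There are constants $\Lambda\ge1$ and $\eta_*>0$ with the following property. Let $0<r\le1$, and let $\nu$ be nonresonant up to order $\Lambda/r$. Let $L$ have size $\eta\le\eta_*$ on $\Sigma_r$, with $\|A-\mathrm{Id}\|_r\le1/4$.*

*Then there are a map $\phi=\mathrm{id}+U:\Sigma_{r/2}\to\Sigma_{3r/4}$ with $U$ periodic, a function $S$ with periodic gradient, and an integrand $L_+$ of size $2^{-s-1}\eta$ on $\Sigma_{r/2}$, such that along real curves $\theta=\phi(\vartheta)$,*

$$
L(\theta,\theta'-\nu)=L_+(\vartheta,\vartheta'-\nu)+\frac d{dt}S(\theta)+\mathrm{const}.
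$$

*Moreover,*

$$
\|U\|_{3r/4}\le C\eta r,\qquad\|\nabla S\|_{3r/4}\le C\eta r^{\tau+1},\qquad\|A_+-\mathrm{Id}\|_{r/2}\le\|A-\mathrm{Id}\|_r+C\eta .
$$

*Proof.* In this proof $C$ is independent of $\Lambda$, while $C_\Lambda$ may depend on it. Put $N=\Lambda/r$ and define

$$
S(\theta):=D^{-1}\Pi_N(V-\langle V\rangle)(\theta)+p\cdot\theta,\qquad w:=A^{-1}(b-\nabla S),\qquad U:=-D^{-1}\Pi_Nw .
$$

Here $p\in\mathbb R^d$ is chosen so that $\langle w\rangle=0$. This is possible because $|\langle A^{-1}\rangle-\mathrm{Id}|\le1/3$. Part 3 of Lemma 2.9 and Cauchy's estimate give

$$
\|\nabla S\|_{7r/8}+\|w\|_{7r/8}\le C\Lambda^\tau\eta r^{\tau+1},\qquad\|U\|_{7r/8}\le C_\Lambda\eta r .
$$

For small $\eta$, the map $\phi$ therefore sends $\Sigma_{r/2}$ into $\Sigma_{3r/4}$. Its Jacobian $M:=\partial\phi$ satisfies $\|M-\mathrm{Id}\|_{r/2}\le C_\Lambda\eta$.

Since $\frac d{dt}S(\theta)=DS+\nabla S\cdot v$, completing the square gives

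$$
L-\frac d{dt}S=\tfrac12A(v+w)\cdot(v+w)-\tfrac12Aw\cdot w+(V-\Pi_NV)+\mathrm{const}.
$$

Substitute $\theta=\phi(\vartheta)$ and write $v_+=\vartheta'-\nu$. Then $v=Mv_++DU$, so

$$
v+w\circ\phi=Mv_++e,\qquad e:=(w-\Pi_Nw)+(w\circ\phi-w).
$$

The new coefficients are thus

$$
\begin{aligned}
A_+&=M^T(A\circ\phi)M,\qquad b_+=M^T(A\circ\phi)e,\\
V_+&=\tfrac12(A\circ\phi)e\cdot e+\big(V-\Pi_NV-\tfrac12Aw\cdot w\big)\circ\phi .
\end{aligned}
$$

The bound for $A_+$ follows at once.

Apply part 2 of Lemma 2.9 with a fixed $m\ge\tau+1$, and use $\|w\circ\phi-w\|_{r/2}\le\|\partial w\|_{3r/4}\|U\|_{r/2}$. We obtain

$$
\|e\|_{r/2}\le(C/\Lambda+C_\Lambda\eta)\,\eta r^{\tau+1},\qquad\|V-\Pi_NV\|_{3r/4}\le(C/\Lambda)\,\eta r^{2\tau+2}.
$$

Hence $L_+$ has size $(C/\Lambda+C_\Lambda\eta)\eta$ on $\Sigma_{r/2}$. Choose first $\Lambda$ large and then $\eta_*$ small. ∎

We apply this step finitely many times. For $\epsilon\ge0$ and an integer $n\ge0$, let

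$$
K:=2^n,\qquad h_n:=\epsilon\sum_{j=0}^n2^{j(2\tau+2-s)},\qquad\delta_n:=\epsilon\sum_{j=0}^n2^{j(2\tau+1-s)}.\tag{2.11}
$$

The number $h_n$ will bound the distortion of the new coordinates, and $\delta_n$ their displacement.

**Lemma 2.11.** *There is a constant $h_*\in(0,1]$ with the following property. Let $g\in\mathcal P^s$ with $\|g\|_{C^s}\le\epsilon$, let $h_n\le h_*$, and let $\nu$ be nonresonant up to order $\Lambda K$.*

*Then there are a smooth diffeomorphism $\Phi$ of $\mathbb R^d$, a smooth function $F$, and an integrand (2.10) with $C^2$ coefficients such that, along curves $x=\Phi(\theta)$,*

$$
\tfrac12|x'-\nu|^2+\beta(x)\cdot x'+W(x)=L(\theta,\theta'-\nu)+\frac d{dt}F(x)+\mathrm{const}.\tag{2.12}
$$

*On $\mathbb R^d$, for $i=0,1,2$,*

$$
|\Phi-\mathrm{id}|+|\nabla F|\le C\delta_n,\qquad|\partial\Phi-\mathrm{Id}|+K^{-1}|\partial^2\Phi|+|\nabla^2F|\le Ch_n,\tag{2.13}
$$

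$$
|\partial^i(A-\mathrm{Id})|\le Ch_nK^i,\qquad|\partial^ib|\le C\epsilon K^{\tau+1-s+i},\qquad|\partial^iV|\le C\epsilon K^{i-s}.\tag{2.14}
$$

*The functions $\Phi$, $\Phi^{-1}$, and $\nabla F$ are jointly continuous in their argument and in $\nu$.*

*Proof.* We first record how an added term transforms. Under $x=\Phi(\theta)$, a term $\tilde\beta(x)\cdot x'+\tilde W(x)$ contributes

$$
\partial\Phi^T(\tilde\beta\circ\Phi)\ \text{ to }b,\qquad(\tilde\beta\circ\Phi)\cdot\partial\Phi\,\nu+\tilde W\circ\Phi\ \text{ to }V.\tag{2.15}
$$

Let $r_j=2^{-j}$ and $\eta_j=C_0\epsilon2^{j(2\tau+2-s)}$, with $C_0$ fixed below. For $j=0,\dots,n$ we construct $\Phi_j,F_j,L_j$ with three properties:

- Identity (2.12) holds with $\Pi_{2^j}\beta$ and $\Pi_{2^j}W$ in place of $\beta$ and $W$.
- The integrand $L_j$ has size $\eta_j$ on $\Sigma_{r_j}$.
- The map $\Phi_j-\mathrm{id}$ is periodic, and

$$
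\|A_j-\mathrm{Id}\|_{r_j}+\|\partial\Phi_j-\mathrm{Id}\|_{r_j}\le C\sum_{i<j}\eta_i\le\tfrac14 .\tag{2.16}
$$

For $j=0$ take $\Phi_0=\mathrm{id}$ and $F_0=0$. Since $\Pi_1f=\langle f\rangle$, the size bound holds when $C_0$ is large.

Given step $j<n$, apply Lemma 2.10 to obtain $\phi_j=\mathrm{id}+U_j$ and $S_j$. Set

$$
\Phi_{j+1}=\Phi_j\circ\phi_j,\qquad F_{j+1}=F_j+S_j\circ\Phi_j^{-1}.
$$

The chain rule and Cauchy's estimate give (2.16) for $j+1$. The transformed integrand has size $2^{-s-1}\eta_j\le\frac12\eta_{j+1}$ on $\Sigma_{r_{j+1}}$.

Now add the terms (2.15) with $\Phi=\Phi_{j+1}$ and $(\tilde\beta,\tilde W)=(\Pi_{2^{j+1}}-\Pi_{2^j})(\beta,W)$. The map $\Phi_{j+1}$ is real on $\mathbb R^d$ and has Jacobian of norm at most $2$, so it sends $\Sigma_{r_{j+1}}$ into $\Sigma_{r_j}$. By part 1 of Lemma 2.9, the added terms are bounded by $C\epsilon2^{-js}$, with $C$ independent of $C_0$. For large $C_0$ this is at most

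$$
\tfrac12\eta_{j+1}r_{j+1}^{2\tau+2}\le\tfrac12\eta_{j+1}r_{j+1}^{\tau+1}.
$$

Fix such a $C_0$. Since $\sum_{j\le n}\eta_j=C_0h_n$, a small $h_*$ ensures both $\eta_j\le\eta_*$ and the last inequality in (2.16). This completes the induction.

Take $\Phi=\Phi_n$ and $F=F_n$. On $\mathbb R^d$ we have $|U_j|\le C\eta_jr_j$, $|\partial\Phi_j^{-1}|\le2$, and $|\partial^2\Phi_j^{-1}|\le C/r_j$. Hence

$$
|\nabla(S_j\circ\Phi_j^{-1})|\le C\eta_jr_j^{\tau+1},\qquad|\nabla^2(S_j\circ\Phi_j^{-1})|\le C\eta_jr_j^\tau .
$$

Summing over $j$, and applying Cauchy's estimate to (2.16), proves (2.13). Cauchy's estimate also gives (2.14) for $L_n$.

Finally, obtain $L$ by adding the terms (2.15) for $(\tilde\beta,\tilde W)=(1-\Pi_K)(\beta,W)$. We have $|\partial^{i+1}\Phi|\le CK^i$ for $i\le2$. By part 1 of Lemma 2.9 and the chain rule, the $i$-th derivatives of the added terms are at most $C\epsilon K^{i-s}$. Thus (2.14) persists.

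Each $U_j$ and $\nabla S_j$ is a trigonometric polynomial of degree at most $\Lambda K$. By induction, their coefficients are continuous in $\nu$. This gives the continuity assertion. ∎

### 2.4 Fréchet Differentiability of the OCP Solution

After the change of coordinates and a rescaling, the OCP becomes a small perturbation of a convex problem on the unit interval. The next lemma treats such problems.

**Lemma 2.12.** *Let $\hat A(t,y)$, $\hat b(t,y)$, $\hat V(t,y)$ be measurable in $t\in(0,1)$ and $C^2$ in $y\in\mathbb R^d$, with $\hat A$ symmetric. Suppose that*

$$
|\partial^i(\hat A-\mathrm{Id})|,\ |\partial^i\hat b|,\ |\partial^i\hat V|\le\hat\mu\le\tfrac1{16},\qquad i=0,1,2 .
$$

*Let $\varphi\in C^2(\mathbb R^d)$ have a global minimum at $0$ and be convex on the unit ball. Then*

$$
\hat J(\zeta)=\varphi(\zeta(1))+\int_0^1\tfrac12\hat A(t,\zeta)\zeta'\cdot\zeta'+\hat b(t,\zeta)\cdot\zeta'+\hat V(t,\zeta)\,dt
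$$

*has at most one minimizer among $\zeta\in(W^{1,2}(0,1))^d$ with $\zeta(0)=0$. A minimizer has positive definite second variation and satisfies $\|\zeta\|_{L^\infty}\le8\hat\mu$.*

*Proof.* We use $\|\zeta\|_{L^\infty}\le\|\zeta'\|_{L^2}$. If $\hat J(\zeta)\le\hat J(0)$, then $\frac14\|\zeta'\|_{L^2}^2\le2\hat\mu\|\zeta'\|_{L^2}$. Hence every minimizer satisfies $\|\zeta'\|_{L^2}\le8\hat\mu\le\frac12$.

The second derivative of the integrand in the direction $\xi$ is

$$
\hat A\xi'\cdot\xi'+2\,\partial\hat A[\xi]\zeta'\cdot\xi'+\tfrac12\partial^2\hat A[\xi,\xi]\zeta'\cdot\zeta'+2\,\partial\hat b[\xi]\cdot\xi'+\partial^2\hat b[\xi,\xi]\cdot\zeta'+\partial^2\hat V[\xi,\xi].
$$

For $\|\zeta'\|_{L^2}\le1$, its integral is at least $(1-8\hat\mu)\|\xi'\|_{L^2}^2$, and the terminal contribution is nonnegative. So $\hat J$ is strongly convex on a ball that contains all minimizers. ∎

Under Assumption 2.8, define the nonincreasing function

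$$
R(t):=\begin{cases}t^{-\alpha(s,\tau)},&s\ne2\tau+1,\\ t^{-\alpha(s,\tau)}/\log(2t),&s=2\tau+1,\end{cases}\qquad t\ge1 .
$$

**Theorem 2.13.** *Let Assumption 2.8 hold. There is $c_0>0$ such that the following holds for all $t_f\ge1$.*

*For every $g\in\mathcal P^s$ with $\|g\|_{C^s}<c_0R(t_f)$, problem (1.1) has a unique global minimizer, and its second variation is positive definite. The mapping $g\mapsto z(g)\in\mathcal Z^\infty$ is continuously Fréchet differentiable on this ball. If $s>2\tau+1$, then also*

$$
\|x(g)-\bar x\|_{L^\infty}\le C\|g\|_{C^s}.\tag{2.17}
$$

*For arbitrary $\omega$, all conclusions except (2.17) hold on a ball of radius $c\,t_f^{-2}$ in $\mathcal G^s$.*

*Proof.* The functional $J$ is coercive on $X$. It equals $\frac12\|x'\|_{L^2}^2$ plus a weakly sequentially continuous functional, so it has a minimizer. Let $\epsilon=\|g\|_{C^s}$ and $\alpha=\alpha(s,\tau)$.

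*Step 1: choice of the truncation.* Choose $K=2^n$ with $K\le t_f^\kappa<2K$, where

$$
\kappa=\begin{cases}1/\tau,&s\le2\tau+1,\\ 3/(\tau+s-1),&2\tau+1<s<2\tau+4,\\ 1/(\tau+1),&s\ge2\tau+4 .\end{cases}
$$

We claim that

$$
\mu:=h_n+\frac{\delta_nK^{\tau+1}}{t_f}+\epsilon K^{2-s}t_f^2\le\frac{C\epsilon}{R(t_f)}.\tag{2.18}
$$

There are four cases.

- If $s<2\tau+1$, then $t_f\asymp K^\tau$ and both sums in (2.11) are dominated by their last terms. Each term of $\mu$ is at most $C\epsilon K^{2\tau+2-s}\le C\epsilon t_f^\alpha$.
- If $s=2\tau+1$, the only change is that $\delta_n=(n+1)\epsilon\le C\epsilon\log(2t_f)$.
- If $2\tau+1<s<2\tau+4$, then $\delta_n\le C\epsilon$ and
$$K^{\tau+1}/t_f\asymp K^{2-s}t_f^2\asymp K^{(2\tau+4-s)/3}\asymp t_f^\alpha.$$
Since $2\tau+2-s<(2\tau+4-s)/3$, we also have $h_n\le C\epsilon K^{(2\tau+4-s)/3}$.
- If $s\ge2\tau+4$, then $t_f\asymp K^{\tau+1}$ and each term is at most $C\epsilon$.

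This proves (2.18). Hence $\mu\le Cc_0$ is as small as we wish. In the last two cases we also obtain

$$
\delta_n+\mu/K\le C\epsilon .\tag{2.19}
$$

*Step 2: choice of the frequency.* Let $C_1$ be a constant such that (2.13) implies $2\sup|\Phi-\mathrm{id}|+\sup|\nabla F|\le C_1\delta_n$. Consider the ball

$$
B:=\{\nu:|\nu-\omega|\le C_1\delta_n/(1+t_f)\}.
$$

For $\nu\in B$ and $0<|k|\le2\Lambda K$, the definition of $\mu$ gives $|k\cdot(\nu-\omega)|\le C\mu|k|^{-\tau}$. For small $\mu$, every $\nu\in B$ is therefore nonresonant up to order $\Lambda K$, and Lemma 2.11 applies.

With $\Phi$ and $F$ depending on $\nu$, put

$$
\theta_0:=\Phi^{-1}(0),\qquad\theta_f:=\theta_0+\nu t_f,\qquad x_f:=\Phi(\theta_f).
$$

Then $|x_f-\nu t_f|\le2\sup|\Phi-\mathrm{id}|$. So the continuous map

$$
\nu\mapsto\omega-\frac{x_f-\nu t_f+\nabla F(x_f)}{1+t_f}
$$

sends $B$ into itself. By Brouwer's theorem it has a fixed point, which we call $\nu$ from now on.

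The fixed point equation says that $\nabla\Psi(x_f)=0$, where

$$
\Psi(x):=\tfrac12|x-\omega t_f|^2+(\nu-\omega)\cdot x+F(x).
$$

By (2.13), $|\nabla^2\Psi-\mathrm{Id}|\le C\mu\le\frac12$. Hence $x_f$ is the global minimizer of $\Psi$.

*Step 3: rescaling.* We have $\frac12|x'-\omega|^2=\frac12|x'-\nu|^2+(\nu-\omega)\cdot x'+\mathrm{const}$. For $x=\Phi(\theta)\in X$, identity (2.12) thus gives

$$
J(x;g)=\Psi(x(t_f))+\int_0^{t_f}L(\theta,\theta'-\nu)\,dt+\mathrm{const}.
$$

Substitute

$$
\theta(t)=\theta_0+\nu t+K^{-1}\zeta(t/t_f).
$$

The map $\zeta\mapsto x$ is a smooth diffeomorphism onto $X$. Up to an additive constant, $K^2t_fJ$ becomes the functional $\hat J$ of Lemma 2.12, with

$$
\begin{aligned}
(\hat A,\hat b,\hat V)(t,y)&=(A,\ Kt_f\,b,\ K^2t_f^2\,V)(\theta_0+\nu t_ft+y/K),\\
\varphi(y)&=K^2t_f\,\Psi(\Phi(\theta_f+y/K)).
\end{aligned}
$$

By (2.14), the coefficient bounds hold with $\hat\mu=C\mu$. For $\hat b$, this uses

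$$
\epsilon K^{\tau+2-s}t_f=(\epsilon K^{2\tau+2-s})^{1/2}(\epsilon K^{2-s}t_f^2)^{1/2}\le\mu .
$$

By Step 2, $\varphi$ has a global minimum at $0$. Its Hessian is given by

$$
t_f^{-1}\nabla^2\varphi=\partial\Phi^T\,\nabla^2\Psi\,\partial\Phi+\nabla\Psi\cdot\partial^2\Phi .
$$

For $|y|\le1$ we have $|\nabla\Psi|\le C/K$, while $|\partial^2\Phi|\le C\mu K$. The right-hand side is therefore within $C\mu$ of the identity, and $\varphi$ is convex on the unit ball.

Lemma 2.12 shows that the minimizer is unique. Its second variation is positive definite, since this property of a critical point is invariant under diffeomorphisms. Furthermore,

$$
|x(t)-\omega t|\le2\sup|\Phi-\mathrm{id}|+|\nu-\omega|t_f+K^{-1}\|\zeta\|_{L^\infty}\le C(\delta_n+\mu/K).
$$

Together with (2.19), this gives (2.17).

For $g\in\mathcal G^s$ and arbitrary $\omega$, omit Steps 1 and 2. Use the same rescaling with $K=1$, $\nu=\omega$, $\Phi=\mathrm{id}$, $F=0$, and $(A,b,V)=(\mathrm{Id},\beta,W+\beta\cdot\omega)$. Lemma 2.12 then applies with $\hat\mu=C\epsilon t_f^2$.

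*Step 4: differentiability.* Let $g_m\to g$ in the ball. The minimizers $x(g_m)$ are bounded in $X$, and $J(\cdot\,;g_m)\to J(\cdot\,;g)$ uniformly on bounded sets. So they form a minimizing sequence for $J(\cdot\,;g)$ and converge weakly to its unique minimizer.

The decomposition of $J$ at the start of the proof shows that their norms converge as well. Hence $g\mapsto x(g)\in X$ is continuous. It therefore coincides locally with the continuously differentiable mapping of Lemma 2.1. ∎

Combining the upper and lower bounds gives the main result.

**Theorem 2.14.** *Let $d\ge2$ and $s\ge3$ be integers. For problem (1.1) and $T\ge1$, the following hold.*

1. *For every $\omega$, $\rho_s^{\mathcal G}(T)\asymp T^{-2}$.*
2. *The radius $\rho_s(T)$ is bounded away from zero if and only if $\omega$ satisfies Assumption 2.8 with $\tau=(s-4)/2$. This holds for no $\omega$ if $s\le2d+1$, exactly for the badly approximable $\omega$ if $s=2d+2$, and for almost every $\omega$ if $s\ge2d+3$.*
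3. *If $\omega$ is badly approximable and $s\ne2d-1$, then $\rho_s(T)\asymp T^{-\alpha(s,d-1)}$. For such $\omega$ and $s=2d-1$,*
$$\frac{c\,T^{-1/(d-1)}}{\log(2T)}\le\rho_s(T)\le C\,T^{-1/(d-1)}.$$
*The upper bounds hold for every $\omega$.*
4. *For almost every $\omega$, $\rho_s(T)=T^{-\alpha(s,d-1)+o(1)}$ as $T\to\infty$.*

*Proof.* Part 1 follows from Lemma 2.5 and the last assertion of Theorem 2.13.

Under Assumption 2.8, Theorem 2.13 gives $\rho_s(T)\ge cR(T)$. With $s=2\tau+4$, this is the sufficiency in part 2. Theorem 2.7 gives the necessity.

With $\tau=d-1$, the same two theorems give part 3. Part 4 follows by letting $\tau$ decrease to $d-1$, because $\alpha(s,\tau)$ is continuous in $\tau$. ∎

## 3 Consequences for the Sensitivity-Based QoI Error Estimate

The estimate in [CH25a, Sec. 3] bounds the linearized QoI error using only bounds for the model error and its first derivatives along the computed trajectory. We now show how much can be lost by discarding the higher derivatives.

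Let $e$ be a unit vector orthogonal to $\omega$, and consider the mean cross-track error

$$
\widetilde q(g):=\frac1{t_f}\int_0^{t_f}e\cdot x(t;g)\,dt .
$$

Take $g=0$ as the surrogate. Let $\Delta(\epsilon)$ be the supremum of $|\widetilde q_g(0)\,\delta g|$ over all $\delta g\in\mathcal P^s$ whose values and first derivatives along $\bar x$ are bounded elementwise by $\epsilon$. This is problem [CH25a, (3.3)], with the exact derivative, restricted to $\mathcal P^s$. Any valid bound for the linearized error that uses only these pointwise data is at least $\Delta(\epsilon)$.

**Theorem 3.1.** *Let Assumption 2.8 hold, and let $s>2\tau+1$, $t_f\ge1$, and $0<\epsilon<c_0R(t_f)$. Then*

$$
\sup_{g\in\mathcal P^s,\ \|g\|_{C^s}\le\epsilon}|\widetilde q(g)-\widetilde q(0)|\le C\epsilon,\qquad\text{whereas}\qquad\Delta(\epsilon)\ge\frac{\epsilon\,t_f^2}{12}.
$$

*If $s\ge2\tau+4$, this holds for every fixed $\epsilon<c_0$ and all $t_f\ge1$.*

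*Proof.* The first inequality follows from (2.17).

For the second, note that $\omega$ is not parallel to an integer vector, by Assumption 2.8. The compact segment $\bar x([0,t_f])$ therefore has positive distance from its translates by $2\pi\mathbb Z^d\setminus\{0\}$. So there is a smooth periodic function $\delta g_l$ that equals $\epsilon\,e\cdot x$ near the segment. It vanishes on the segment, and $\delta g=(\delta g_l,0)$ is admissible in the definition of $\Delta(\epsilon)$.

Linearizing (2.3) gives $\delta x''=\epsilon e$, with $\delta x(0)=0$ and $\delta x'(t_f)+\delta x(t_f)=0$. Hence

$$
\delta x(t)=\epsilon\Big(\frac{t^2}2-at\Big)e,\qquad a=\frac{t_f(2+t_f)}{2(1+t_f)}\ge\frac{t_f}2 .
$$

It follows that $\widetilde q_g(0)\,\delta g=\epsilon(t_f^2/6-at_f/2)\le-\epsilon t_f^2/12$. ∎

**Remark 3.2.** The degeneracies of Section 2.2 are visible in a single QoI. Along a path as in Lemma 2.4, take $\widetilde q=\int_0^{t_f}\ell(x)\,dt$ and $\delta g=(\ell,0)$. For $\sigma<1$, the sensitivity $\delta x$ satisfies $Q^\sigma(\delta x,\xi)=-\int\nabla\ell(x^\sigma)\cdot\xi\,dt$ for all $\xi\in X$. With the $\xi$ of Lemma 2.4, the Cauchy–Schwarz inequality gives

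$$
-\widetilde q_g(g^\sigma)\,\delta g=Q^\sigma(\delta x,\delta x)\ge\frac{\big(\int_0^{t_f}\nabla\ell(x^\sigma)\cdot\xi\,dt\big)^2}{Q^\sigma(\xi,\xi)}\longrightarrow\infty\qquad(\sigma\to1).
$$

Pointwise errors need not warn of this. The term $p(\cos Y-1)$ in (2.8) vanishes together with its gradient along the trajectory. If it is regarded as the model error, the pointwise estimate is zero for every QoI. Yet for $p>p_*$ the trajectory is no longer a local minimizer.

## 4 Conclusions and Future Work

For the tracking problem (1.1), the neighborhood in the sensitivity theorem of [CH25a] has radius of order at most $T^{-2}$, and additional state derivatives alone do not enlarge it. Restricting to periodic component functions of the state permits a larger neighborhood. Its best possible exponent is $\alpha(s,d-1)$, and it is independent of the horizon exactly under the arithmetic condition (1.2).

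Three questions are left open. The bounds differ by a logarithm at $s=2d-1$, which includes the case $d=2$, $s=3$. The lower bounds do not cover control-dependent component functions. Finally, (2.17) bounds the state sensitivity uniformly in the horizon at the reference model, but we have not proved such a bound throughout the ball.
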